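# Estimation on network-structured data with kernels whose pattern does not occur in the network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A U-statistic on networked data averages a kernel over the copies of a pattern of edges, so it does not exist when the network has no such copy. We show that, for bipartite networks with ratings on a finite scale, the copies are not needed. On every $D$-regular network with $n$ vertices, the mean of every fixed kernel, on any pattern of overlapping edges, can be estimated with error $O(n^{-1/2}+\min\{D^{-1}\log^5 n,\,D^{-1/2}\})$. We assume neither expansion of the network nor low rank or smoothness of the ratings. A linear program extends the bound to irregular networks. In the worst case over regular networks and kernels, the rate is optimal up to powers of $\log n$. If $D\gg\sqrt n\log^5 n$, the ratings on any $D$-regular network determine the U-statistic of the complete rating matrix up to $o(n^{-1/2})$. The estimators use exhaustive search, and we make no claim of computational efficiency.

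## 1. Introduction

In many datasets an observation is a relation between two objects, such as the rating that a person gives to a film. The observed pairs form a network that the analyst has not chosen, and two observations that share an object are dependent. One would like to know what such a dataset reveals about the population, and how accurately.

In (Wang et al., 2014a), the mean rating is estimated with the fractional matching number of the network in the role of sample size. In (Wang et al., 2014b), which is our starting point, the authors pass to kernels of several ratings, such as Kendall's $\tau$. They sum over tuples of disjoint edges, which keeps the estimator unbiased, and choose the weights by a linear program.

Many parameters, however, concern edges that overlap. An example is the tendency of two persons who agree on one film to agree on another, which involves a cycle of length four. The covariances in the variance formula of (Wang et al., 2014b) are also of this kind. Here the method of U-statistics meets an obstacle that no choice of weights removes: a large network of large degree may contain no copy of the pattern. In that case there may be no unbiased estimator at all.

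We prove that this obstacle belongs to the method and not to the data. Consider a bipartite network, finitely many rating values and a kernel of fixed size. If the network is $D$-regular and has $n$ vertices, the mean of the kernel can be estimated with error
$$O\!\left(\frac1{\sqrt n}+\frac{\log^5 n}{D}\right),$$
whatever the structure of the network. This is a special case of Theorem 7, which covers irregular networks too. There are $D$-regular networks on which every estimator of the four-cycle parameter has error $\Omega(n^{-1/2}+1/(D\log^4D))$ (Theorem 12). So $\sqrt n$ is, up to logarithms, the degree at which all parameters become root-$n$ estimable on all regular networks. Above this degree the missing ratings are asymptotically irrelevant (Theorem 8). For mere consistency on regular networks, it is necessary and sufficient that $D\to\infty$ (Corollary 10).

Earlier estimators of such parameters are mostly based on counting. In (Le Minh, 2023) and (Le Minh et al., 2023), one finds the asymptotic theory of U-statistics of a fully observed matrix. In (Ke, 2026), concentration bounds are proved for a sum over the edges of an arbitrary sampling graph. In (Bickel et al., 2011), the counts of any pattern with $p$ vertices are shown to be root-$n$ consistent in a sparse random graph whose degree is at least of order $n^{1-2/p}$. Closest to our setting is (Khetan and Oh, 2017), where Schatten norms are estimated from the entries on a fixed graph. That estimator sums over closed walks and needs the corresponding cycles to be present.

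Another approach is to estimate the missing entries or the underlying model. This is well understood for random graphs and random sampling; see (Gao et al., 2016) and (Abbe et al., 2020). For deterministic sampling, results such as those of (Bhojanapalli and Jain, 2014), (Chatterjee, 2020) and (Foucart et al., 2021) concern matrices of low rank or low complexity, and require the network to be dense or spectrally close to a matrix of rank one. In our setting the matrix may have full rank and its missing entries may be impossible to predict.

The main new ingredient is a deterministic statement, Theorem 3. It says that two completions of the data that both look exchangeable have the same corrected pattern frequencies, up to an error that is *quadratic* in their defects. A weak spectral gap suffices for this, and such a gap can be found inside every network. The other tools are known, and we credit them where they are used.

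Section 2 states the problem. Section 3 proves the deterministic theorem, and Section 4 derives the main bounds from it. Section 5 treats slowly growing degrees, Section 6 gives the lower bound, and Section 7 lists open questions.

## 2. Preliminaries

Let $G=(V_1\cup V_2,E)$ be a fixed bipartite graph with $n\ge2$ vertices. We call the vertices of $V_1$ *rows* and those of $V_2$ *columns*. The rows carry i.i.d. features $x_u$ and, independently, the columns carry i.i.d. features $y_v$. Every pair has a rating $Y_{uv}=S(x_u,y_v)$ in a finite set $\Sigma$. A *model* consists of the two feature distributions and the measurable function $S$; all three are arbitrary and unknown. An *estimator* is a function of the observed ratings $(Y_{uv})_{uv\in E}$.

Fix $d\ge2$. A *kernel* is a function $f:\Sigma^{d\times d}\to[-1,1]$, and we want to estimate
$$\mu=\mathbb E\,f(Y_{\mathbf u\mathbf v}),\qquad Y_{\mathbf u\mathbf v}=(Y_{u_iv_j})_{i,j\le d},$$
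where $\mathbf u$ and $\mathbf v$ list $d$ distinct rows and $d$ distinct columns with fresh features. Any $d$ edges fit in a $d\times d$ block. Hence this covers kernels of degree $d$ on any pattern, disjoint or not. We write $U_{com}$ for the average of $f(Y_{\mathbf u\mathbf v})$ over all such lists in $V_1$ and $V_2$. This *complete U-statistic* involves the unobserved ratings. Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on $d$ and $|\Sigma|$.

Ratings with independent noise on each pair are included as limits. Give every column a uniform label in $\{1,\dots,m\}$ and every row $m$ independent noise values, and let the label select the value that is used. As $m\to\infty$, the law of every finite block converges to that of the noisy model. So a bound $\Pr[|\hat\mu-\mu|>t]\le\delta$ that holds in all models also holds in all noisy models.

**Example 1** Let $\Sigma=\{-1,1\}$ and $f_\square=Y_{11}Y_{12}Y_{21}Y_{22}$. This kernel equals $1$ when two persons agree on both of two films or disagree on both. Let the features be uniform signs, and let the ratings be conditionally independent with means $\lambda x_uy_v$. Then $\mu=\lambda^4$.

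Call $H\subseteq E$ *even* if every vertex has even degree in $H$. The expectation of $\prod_{e\in H}Y_e$ is $\lambda^{|H|}$ if $H$ is even and $0$ otherwise. If $G$ has no four-cycle, the expectation of any estimator is therefore a polynomial in $\lambda$ without a term $\lambda^4$. Thus no estimator is unbiased. □

We address three questions.

- How accurately can $\mu$ be estimated if nothing is assumed about the subgraphs of $G$?
- When are the observed ratings as useful as $U_{com}$?
- On which regular networks can every $\mu$ be estimated consistently?

## 3. Rigidity of completions

This section involves no randomness. Let $w$ be a probability distribution on $V_1\times V_2$ with positive marginals $\pi$ and $\kappa$, and put $\alpha(u,v)=w_{uv}/(\pi_u\kappa_v)$. All norms and inner products are those of $L^2$ with respect to $\pi$, $\kappa$ or their products.

A matrix $Z$ acts by $(Zh)(u)=\sum_v\kappa_vZ(u,v)h(v)$. Its adjoint is $Z^*$, and $\|Z\|$ is its Hilbert–Schmidt norm. The entrywise product is denoted by $\circ$. The operator $A$ with matrix $\alpha$ is a contraction, and both $A$ and $A^*$ preserve constants. We say that $w$ has *gap* $\gamma\in(0,1]$ if $\|Ah\|\le(1-\gamma)\|h\|$ for all $h$ of mean zero. The same then holds for $A^*$.

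The *layers* of an array $X\in\Sigma^{V_1\times V_2}$ are the matrices $Z(u,v)=I\{X_{uv}=\sigma\}$, $\sigma\in\Sigma$. The *residual* of a layer $Z$ is $R=(\alpha-1)\circ Z$. For $g\in L^2(\kappa\otimes\kappa)$ and $h\in L^2(\kappa)$, define
$$P^Z_{g,h}(u,u')=\sum_v\kappa_v\,\alpha(u,v)\Big[\sum_{v'}\kappa_{v'}g(v,v')Z(u',v')+h(v)Z(u',v)\Big].$$
This is a linear test, built from the neighbourhood of $u$ and applied to the ratings of $u'$. If the rows are exchangeable, it should not matter on average whether $u'=u$. Write $(\operatorname{diag}P)(u)=P(u,u)$.

**Definition 1 (typical array)** *An array is $\varepsilon$-typical if the following two conditions hold, and also hold with rows and columns interchanged.*

*(T1) For $2\le m\le d$, all layers $Z_1,\dots,Z_m$ and all rows $u_1,\dots,u_m$,*
$$\Big|\sum_v\kappa_v(\alpha(u_1,v)-1)\prod_{i=1}^mZ_i(u_i,v)\Big|\le\varepsilon .$$

*(T2) For every layer $Z$ and all $g,h$ of norm at most $1$,*
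$$\big|\,\|P^Z_{g,h}\|-\|\operatorname{diag}P^Z_{g,h}\|\,\big|\le\varepsilon .$$

*The least such $\varepsilon$ is the* defect *of the array.*

In the rest of the section, $w$ has gap $\gamma$, and $X,X'$ are $\varepsilon$-typical arrays that agree on the support of $w$. We may assume $\varepsilon>0$. If $Z,Z'$ are their layers for the same symbol and $R,R'$ are the residuals, then $\alpha\circ Z=\alpha\circ Z'$. Hence
$$\Delta:=Z-Z'=R'-R. \tag{1}$$

**Lemma 2** *For $B\in\{R,R',\Delta\}$ and $F\in\{Z,Z',\Delta\}$, both $\|BF^*\|$ and $\|B^*F\|$ are $O(\varepsilon/\gamma)$.*

**Proof** By (T1), $\|RZ^*\|\le\varepsilon$ and $\|R'Z'^*\|\le\varepsilon$. We may interchange the two arrays, and we may interchange rows and columns. By (1), it therefore suffices to bound $\|R'Z^*\|$.

Take singular value decompositions $Z=\sum_i\lambda_i\,p_i\otimes q_i$ and $Z'=\sum_j\lambda'_j\,p'_j\otimes q'_j$. We have $\sum\lambda_i^2\le1$ and $\sum\lambda_j'^2\le1$. Put
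$$k_{ij}=A(q_iq'_j),\qquad l_{ij}=A^*(p_ip'_j),\qquad c_{ij}=\frac1{\lambda_i+\lambda'_j+\varepsilon},\qquad e_j=\|R'q'_j\|,$$
where products of functions are pointwise. Note that $\sum_j\lambda_j'^2e_j^2=\|R'Z'^*\|^2\le\varepsilon^2$. For a family of functions $x=(x_{ij})$, let
$$[x]^2=\sum_{i,j}\lambda_i^2\lambda_j'^2\|x_{ij}\|^2 .$$
We will show that the $k_{ij}$ are nearly constant in this norm.

*Step 1: an approximate relation between $k$ and $l$.* Fix $j$ and let $\rho=\lambda'_j+\varepsilon$. Take any $g_i\in L^2(\kappa)$ with $\sum\|g_i\|^2\le1$. The function $g=\rho\sum_ic_{ij}\,g_i\otimes q_i$ has norm at most $1$. Set
$$P=P^Z_{g,0}=\rho\sum_ic_{ij}\lambda_i\,(Ag_i)\otimes p_i,\qquad Q=P^Z_{0,q'_j}=\sum_i\lambda_i\,k_{ij}\otimes p_i .$$
Then $\|P\|\le\rho$, so $\|\operatorname{diag}P\|\le2\rho$ by (T2). Since $\alpha\circ Z=Z'+R'$,
$$\operatorname{diag}Q=\lambda'_jp'_j+R'q'_j ,$$
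and (T2) gives $\|Q\|\le\rho+e_j$. Now apply (T2) to $P\pm Q=P^Z_{g,\pm q'_j}$. The squared norms of $P\pm Q$ and of its diagonal differ by at most $\varepsilon(5\rho+2e_j)$. By polarization and $\varepsilon\le\rho$,
$$|\langle P,Q\rangle-\langle\operatorname{diag}P,\operatorname{diag}Q\rangle|\le\rho(3\varepsilon+e_j).$$
We also have $|\langle\operatorname{diag}P,R'q'_j\rangle|\le2\rho e_j$, and
$$\langle P,Q\rangle=\rho\sum_ic_{ij}\lambda_i^2\langle g_i,A^*k_{ij}\rangle,\qquad\langle\operatorname{diag}P,p'_j\rangle=\rho\sum_ic_{ij}\lambda_i\langle g_i,l_{ij}\rangle .$$
Divide by $\rho$ and take the supremum over $(g_i)$. This gives
$$\sum_ic_{ij}^2\lambda_i^2\,\|\lambda_iA^*k_{ij}-\lambda'_jl_{ij}\|^2\le(3\varepsilon+3e_j)^2,\qquad\sum_ic_{ij}^2\lambda_i^2\,\|l_{ij}\|^2\le4. \tag{2}$$

*Step 2: removing the singular values.* By the definition of $c_{ij}$,
$$A^*k_{ij}-l_{ij}=c_{ij}(\lambda_iA^*k_{ij}-\lambda'_jl_{ij})+c_{ij}(\lambda'_jA^*k_{ij}-\lambda_il_{ij})-\varepsilon c_{ij}l_{ij}+\varepsilon c_{ij}A^*k_{ij}.$$
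Multiply (2) by $\lambda_j'^2$ and sum over $j$. This bounds the norm $[\cdot]$ of the first term by $6\varepsilon$ and that of the third by $2\varepsilon$. Interchanging the arrays bounds the second by $6\varepsilon$. Interchanging rows and columns bounds the fourth by $2\varepsilon$, as $A^*$ is a contraction. Thus $[A^*k-l]\le16\varepsilon$, and symmetrically $[Al-k]\le16\varepsilon$.

Let $\bar k_{ij}$ and $\bar l_{ij}$ be the functions $k_{ij}$ and $l_{ij}$ minus their means. The gap gives
$$[\bar l]\le(1-\gamma)[\bar k]+16\varepsilon,\qquad[\bar k]\le(1-\gamma)[\bar l]+16\varepsilon .$$
Hence $[\bar k]\le16\varepsilon/\gamma$.

*Step 3: conclusion.* Fix $i$, and take $g(v,v')=-q_i(v')$ and $h=q_i$. Then
$$P^{Z'}_{g,h}=\sum_j\lambda'_j\,\bar k_{ij}\otimes p'_j,\qquad\operatorname{diag}P^{Z'}_{g,h}=R'q_i .$$
By (T2), $\|R'q_i\|\le(\sum_j\lambda_j'^2\|\bar k_{ij}\|^2)^{1/2}+\varepsilon$. Therefore
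$$\|R'Z^*\|=\Big(\sum_i\lambda_i^2\|R'q_i\|^2\Big)^{1/2}\le[\bar k]+\varepsilon\le17\varepsilon/\gamma .\qquad∎$$

We next define a weighted V-statistic of an array:
$$T(X)=\sum_{\mathbf u\in V_1^d,\ \mathbf v\in V_2^d}\ \prod_i\pi_{u_i}\prod_j\kappa_{v_j}\ \Big(1+\sum_{i,j}\big(\alpha(u_i,v_j)-1\big)\Big)f(X_{\mathbf u\mathbf v}). \tag{3}$$
The terms with $\alpha-1$ play the part of the one-step correction of semiparametric statistics (Bickel et al., 1993).

**Theorem 3** *If $w$ has gap $\gamma$, and $X,X'$ are $\varepsilon$-typical and agree on the support of $w$, then*
$$|T(X)-T(X')|\le C\varepsilon^2/\gamma^2 .$$

**Proof** Put $\eta=\varepsilon/\gamma$.

*Step 1: summing out one vertex.* Fix $d-1$ symbols, with layers $Z_2,\dots,Z_d$ in $X$ and $Z'_2,\dots,Z'_d$ in $X'$. Choose $F_j\in\{Z_j,Z'_j\}$ and let $\Gamma=(F_2F_2^*)\circ\dots\circ(F_dF_d^*)$. Define $\langle B,B'\rangle_\Gamma=\langle BB'^*,\Gamma\rangle$. This form is positive semidefinite, because $\|B\|_\Gamma$ is the $L^2(\kappa^{\otimes d})$ norm of the function
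$$\mathbf v\mapsto\sum_u\pi_uB(u,v_1)\prod_{j\ge2}F_j(u,v_j).$$
Let $\Gamma_0$ be the choice with all layers from $X$, and $\Gamma_1$ the choice with all layers from $X'$. By (T1),
$$\|R\|_{\Gamma_0}\le\varepsilon,\qquad\|R'\|_{\Gamma_1}\le\varepsilon. \tag{4}$$

The entries of $F_jF_j^*$ lie in $[0,1]$, and $\|Z_jZ_j^*-Z'_jZ_j'^*\|=O(\eta)$ by Lemma 2. So $\|\Gamma-\Gamma_0\|=O(\eta)$ for every choice $\Gamma$. Put $x=\|\Delta\|_{\Gamma_0}$. Since $\|\Delta\Delta^*\|=O(\eta)$, we get $\|\Delta\|_\Gamma^2=x^2+O(\eta^2)$. By (1), (4) and Lemma 2,
$$x^2=\langle\Delta,R'\rangle_{\Gamma_1}+\langle\Delta R'^*,\Gamma_0-\Gamma_1\rangle-\langle\Delta,R\rangle_{\Gamma_0}\le2\varepsilon x+O(\eta^2).$$
Hence $x=O(\eta)$. As $R'=R+\Delta$, we conclude that
$$\|\Delta\|_\Gamma=O(\eta)\ \text{ for every }\Gamma,\qquad\|R'\|_{\Gamma_0}=O(\eta). \tag{5}$$
The same bounds hold when a column is summed out.

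*Step 2: telescoping.* By linearity we may assume that $f$ is the indicator of a single block $(\sigma_{ij})$. Each cell $e=(i,j)$ then has its own matrices $Z,Z',R,R',\Delta$, those of the symbol $\sigma_{ij}$. If a matrix $B_{ij}$ is placed in each cell, we call
$$\sum_{\mathbf u,\mathbf v}\prod_i\pi_{u_i}\prod_j\kappa_{v_j}\prod_{i,j}B_{ij}(u_i,v_j)$$
the *value* of the placement.

Given $\mathbf v$, the sum over $\mathbf u$ is a product of $d$ factors, one for each row of cells. If two factors have $L^2$ norm $O(\eta)$ and the others are bounded by $1$, the value is $O(\eta^2)$ by the Cauchy–Schwarz inequality. The same holds for columns of cells. Two different cells lie in different rows or in different columns. So by (5), a placement with $\Delta$ in two cells and layers elsewhere has value $O(\eta^2)$.

Let $t$ be the value with $Z$ in all cells, and $t_e(B)$ the value with $B$ in cell $e$ and $Z$ elsewhere. Define $t'$ and $t'_e(B)$ likewise with $Z'$. Then
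$$T(X)=t+\sum_et_e(R),\qquad T(X')=t'+\sum_et'_e(R').$$
Changing one cell at a time, twice over, gives $t-t'=\sum_et_e(\Delta)+O(\eta^2)$. By (1),
$$T(X)-T(X')=\sum_e\big(t_e(R')-t'_e(R')\big)+O(\eta^2).$$

Fix $e=(i,j)$. We pass from $t'_e(R')$ to $t_e(R')$ one cell at a time, in the following order.

1. First change the cells outside row $i$. Each increment has $\Delta$ in another row, while row $i$ holds $R'$ and layers of $X'$. It is $O(\eta^2)$ by (4) and (5).
2. Then change the other cells of row $i$. Each increment has $\Delta$ outside column $j$, while column $j$ now holds $R'$ and layers of $X$. It is $O(\eta^2)$ by the column version of (5). ∎

## 4. Concentration inequalities: a completion method

We return to an arbitrary network. For weights $w_e\ge0$ on $E$, put $|w|=\sum_ew_e$ and $\deg_w(v)=\sum_{e\ni v}w_e$.

**Definition 4 (spread matching number)** *For $D\ge1$, let $\nu_D$ be the optimal value of the linear program*
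$$\begin{aligned}\max_{w\ge0}\quad&|w|\\ \text{s.t.}\quad&\deg_w(v)\le1&&\text{for all }v,\\&w_e\le\deg_w(v)/D&&\text{for all }e\text{ and }v\in e.\end{aligned}$$

The number $\nu_1$ is the fractional matching number. The new constraint makes each vertex spread its weight over at least $D$ edges. For an integer $D$, we have $\nu_D>0$ exactly when $G$ has a nonempty subgraph of minimum degree at least $D$. If $G$ is $D$-regular, then $\nu_D=n/2$.

The first lemma is a version of the usual expander decomposition (Kannan et al., 2004).

**Lemma 5** *Let $w\ne0$ be feasible, let $0<\tau\le1/2$, and put $\beta=4/(\tau D)$. There are vertex-disjoint subgraphs, called pieces, of total weight at least $(1-\tau)|w|$, with the following property. On each piece, the restriction of $w$ normalized to total weight one has positive marginals, has gap $\gamma=c\tau^2/\log^2(n/\tau)$, and satisfies*
$$w_{uv}\le\beta\min\{\pi_u,\kappa_v\}. \tag{6}$$

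**Proof** Let $\operatorname{vol}(K)=\sum_{v\in K}\deg_w(v)$, always with the original degrees, and let $h=\tau/(8\log_2(8n/\tau))$. Delete the vertices with $\deg_w(v)<\tau|w|/(4n)$. This loses weight at most $\tau|w|/4$. Put the other vertices in one part, and repeat the following operations for as long as one applies.

- Delete a vertex $v$ whose weighted degree inside its part is below $\tau\deg_w(v)/4$.
- Split a part $K$ into $J$ and $K\setminus J$, if $0<\operatorname{vol}(J)\le\operatorname{vol}(K)/2$ and the weight between them is below $h\operatorname{vol}(J)$.

The deletions lose at most $\tau|w|/2$. A vertex belongs to $J$ at most $\log_2(8n/\tau)$ times, so the splits lose at most $\tau|w|/4$.

The final parts satisfy (6), because no deletion applies. They have conductance at least $h$, because no split applies. By Cheeger's inequality (Sinclair and Jerrum, 1989), the random walk on such a part has second eigenvalue at most $1-h^2/2$. The part is bipartite, so the positive eigenvalues of the walk are the nonzero singular values of $A$. ∎

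Summing (6) over $v$ or over $u$ shows that $\pi_u\le\beta$ and $\kappa_v\le\beta$. In particular $\beta\ge1/n$.

**Lemma 6** *Let $0<\delta\le1/2$. On a piece that satisfies (6), the full array $Y$ has defect at most $C\sqrt{\beta\log(n/\delta)}$ with probability at least $1-\delta$.*

**Proof** By symmetry we treat only the conditions as they are displayed in Definition 1.

For (T1), condition on the row features. The products $\prod_iZ_i(u_i,v)$ are then i.i.d. in $v$ and lie in $[0,1]$. Their coefficients $w_{u_1v}/\pi_{u_1}-\kappa_v$ sum to zero, and the squares of these coefficients sum to at most $2\beta$. Hoeffding's inequality (Hoeffding, 1963) and a union bound over $O(n^d)$ choices give (T1).

For (T2), fix a layer $Z$ and condition on the column features. The vectors $z_u=Z(u,\cdot)$ are then i.i.d. For a vector $z$ with entries in $[0,1]$, define
$$\Phi_u(z)=\big(\alpha(u,\cdot)\otimes z,\ \alpha(u,\cdot)\circ z\big),\qquad B(z)=\sum_u\pi_u\Phi_u(z)\Phi_u(z)^* .$$
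Here $\Phi_u(z)$ lies in $L^2(\kappa\otimes\kappa)\oplus L^2(\kappa)$, a space of dimension at most $2n^2$. With $\xi=(g,h)$ we have $P^Z_{g,h}(u,u')=\langle\xi,\Phi_u(z_{u'})\rangle$. By (6),
$$\pi_u\|\Phi_u(z)\|^2\le2\sum_v\frac{w_{uv}^2}{\pi_u\kappa_v}\le2\beta .$$
Since $A$ is a contraction, $\langle\xi,B(z)\xi\rangle\le(\|g\|+\|h\|)^2$, and so $B(z)\preceq2I$.

The squares of the two norms in (T2) are the values at $\xi$ of the quadratic forms of
$$\sum_u\pi_uB(z_u)\qquad\text{and}\qquad\sum_u\pi_u\Phi_u(z_u)\Phi_u(z_u)^* .$$
Each is a sum $\hat K=\sum_uM_u$ of independent positive semidefinite matrices of norm at most $b=2\beta$. Both have the mean $K=\mathbb E B(z_u)\preceq2I$. It remains to compare $\hat K$ with $K$.

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3): for a fixed symmetric $H$ and a random symmetric $M$,
$$\mathbb E\operatorname{tr}e^{H+M}\le\operatorname{tr}e^{H+\log\mathbb Ee^M}.$$
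Let $0<s\le1$ and $\theta=s/b$. From $e^x\le1+x+x^2$ on $[-1,1]$ and $M_u^2\preceq bM_u$, we get $\log\mathbb Ee^{\pm\theta M_u}\preceq(\pm\theta+\theta s)\mathbb EM_u$. Hence $\mathbb E\operatorname{tr}\exp(\pm\theta(\hat K-K)-\theta sK)\le2n^2$.

Take $t=C\log(n/\delta)\ge1$. By Markov's inequality, with probability at least $1-4n^3e^{-t}$,
$$\pm(\hat K-K)\preceq sK+(bt/s)I\qquad\text{for all powers of two }s\in[n^{-1/2},1].$$
For a unit vector $\xi$, put $x=\langle\xi,K\xi\rangle\le2$ and $\hat x=\langle\xi,\hat K\xi\rangle$. If $x\le bt$, use $s=1$. Otherwise use the least power of two $s\ge\sqrt{bt/x}$, which lies in the allowed range. In both cases $|\sqrt{\hat x}-\sqrt x|\le3\sqrt{bt}$. Applying this to both sums and to all layers proves (T2). ∎

We can now define the estimator.

1. Solve the linear program and apply Lemma 5. Let $m_j$ be the fraction of the retained weight that lies in piece $j$.
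2. On the rows and columns of piece $j$, choose an array $X_j$ of least defect among those that agree with the ratings on the edges of the piece.
3. Return $\hat\mu=\sum_jm_jT_j(X_j)$, where $T_j$ is the statistic (3) of piece $j$.

Our main result bounds its error.

**Theorem 7** *Let $G$ be any bipartite network with $\nu_D>0$, and take $\tau=1/2$. In every model and for every $0<\delta\le1/2$, with probability at least $1-\delta$,*
$$|\hat\mu-\mu|\le C\left(\sqrt{\frac{\log(1/\delta)}{\nu_D}}+\frac{\log^4n\,\log(n/\delta)}{D}\right).$$

**Proof** We keep $\tau$ general at first. Let $\tilde\mu=\sum_jm_jT_j(Y)$. The true array is a candidate in step 2, so its defect bounds that of $X_j$. Apply Lemma 6 to each of the at most $n$ pieces, and then Theorem 3. With probability at least $1-\delta/2$,
$$|\hat\mu-\tilde\mu|\le C\beta\gamma^{-2}\log(n/\delta). \tag{7}$$

The weights in (3) are the sum of $d^2$ probability distributions minus $d^2-1$ times another. The last one is $\pi^{\otimes d}\otimes\kappa^{\otimes d}$. Each of the others is obtained from it by drawing one pair $(u_i,v_j)$ from $w$ instead. Under all of them, the rows are i.i.d. with law $\pi$ and the columns are i.i.d. with law $\kappa$. A vertex is thus repeated with probability at most $d^2\beta$, which gives $|\mathbb E\tilde\mu-\mu|\le C\beta$.

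For a vertex $v$ of piece $j$, let $p_v$ be $m_j$ times its marginal probability, and let $p_v=0$ for the other vertices. Then
$$\sum_{u\in V_1}p_u=\sum_{v\in V_2}p_v=1,\qquad p_v\le\frac1{(1-\tau)\nu_D}. \tag{8}$$
Changing the feature of $v$ changes $\tilde\mu$ by at most $Cp_v$, and $\sum_vp_v^2\le4/\nu_D$. By the bounded differences inequality (McDiarmid, 1989), $|\tilde\mu-\mathbb E\tilde\mu|\le C\sqrt{\log(1/\delta)/\nu_D}$ with probability at least $1-\delta/2$. Finally, for $\tau=1/2$ we have $\beta=8/D$ and $\gamma\ge c/\log^2n$. ∎

The bound does not depend on the model, so $D$ can be optimized before the ratings are seen. When its second term is negligible, more is true.

**Theorem 8** *Consider any sequence of $D$-regular bipartite networks with $n\to\infty$ and $D/(\sqrt n\log^5n)\to\infty$. If $\tau\to0$ slowly enough, then uniformly over all models*
$$\sqrt n\;\mathbb E\,|\hat\mu-U_{com}|\to0 .$$

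**Proof** Let $N=\nu_D=n/2$, and fix $\tau$. Integrating (7) gives $\mathbb E|\hat\mu-\tilde\mu|=o(n^{-1/2})$. Removing from $\tilde\mu$ the lists with a repeated vertex changes it by $O(\beta)=o(n^{-1/2})$. After this removal,
$$\tilde\mu-U_{com}=\sum\omega(\mathbf u,\mathbf v)f(Y_{\mathbf u\mathbf v}),$$
where the signed weights $\omega$ have sum $O(\beta)$.

Regard $f(Y_{\mathbf u\mathbf v})$ as a function of $2d$ independent features. Its Hoeffding decomposition (Hoeffding, 1948) is $\mu+\sum_If_I$, where $I$ runs over the nonempty sets of positions. Two evaluations of $f_I$ are uncorrelated unless they involve the same vertices. So the contribution of $f_I$ has second moment at most $C\sum_s\omega_I(s)^2$, where $\omega_I$ is the marginal of $\omega$ on the positions in $I$.

If $|I|\ge2$, then (6) and (8) give $|\omega_I(s)|\le C\beta/N$. Since $\sum_s|\omega_I(s)|\le C$, the sum of squares is $O(\beta/N)$.

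If $|I|=1$, then $\omega_I(v)=p_v(1+O(\beta))-1/N$, with $v$ ranging over one side of $G$. By (8),
$$\sum_v(p_v-1/N)^2=\sum_vp_v^2-1/N\le2\tau/N .$$

Altogether $\limsup\sqrt n\,\mathbb E|\hat\mu-U_{com}|\le C\sqrt\tau$, uniformly over models. A diagonal argument finishes the proof. ∎

In particular, any limit law of $\sqrt n(U_{com}-\mu)$ is also that of $\sqrt n(\hat\mu-\mu)$.

**Example 2** The incidence graph of a projective plane is regular, has degree of order $\sqrt n$, and has no four-cycle. No two persons have rated the same two films, and by Example 1 the mean of $f_\square$ has no unbiased estimator. Theorem 7 estimates it with error $O(n^{-1/2}\log^5n)$.

The bipartite double covers of the graphs in (Brown, 1966) are regular, have degree of order $n^{2/3}$, and contain no $K_{3,3}$. Not a single $3\times3$ block is observed. Yet by Theorem 8, every complete U-statistic of any fixed size is recovered up to $o(n^{-1/2})$. □

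## 5. Slowly growing degrees: a least squares method

Theorem 7 gives nothing when $D\le\log^5n$. A different estimator has a weaker dependence on $D$ but none on $n$.

**Theorem 9** *If $G$ has a nonempty subgraph of minimum degree at least $D$, where $D$ is a positive integer, then some estimator satisfies $\mathbb E|\hat\mu-\mu|\le C/\sqrt D$ in every model.*

**Proof** We may assume $D\ge2d$. Pass to the subgraph, and transpose if necessary so that $N=|V_1|\ge|V_2|$. Keep exactly $D$ edges at each row.

For a list $\mathbf v$ of $d$ distinct columns, let $q_{\mathbf v}$ be the conditional law on $\Sigma^d$ of the ratings that a fresh row gives to $\mathbf v$, given the column features. Put $\Psi(q)=\int f\,dq^{\otimes d}$. Then $\mathbb E\Psi(q_{\mathbf v})=\mu$. The polynomial $\Psi$ has first and second derivatives $O(1)$ on the simplex.

Make the following auxiliary choices, independently of the data. Put each column in a set $V'$ independently with probability $2d/D$. Call a row *active* if it has at least $d$ neighbours in $V'$. This event has the same probability $a$ for every row, and $a\ge1/2$ by Chebyshev's inequality. For an active row $u$, draw a uniform list $\mathbf v_u$ of $d$ distinct neighbours in $V'$. Given that $u$ is active, $\mathbf v_u$ is uniform among all lists of $d$ distinct neighbours of $u$.

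Let $e_u\in\mathbb R^{\Sigma^d}$ be the indicator vector of the ratings of $u$ on $\mathbf v_u$, and put $q_u=q_{\mathbf v_u}$. Given the auxiliary choices and the column features, the vectors $\xi_u=e_u-q_u$ are independent, bounded and centred.

Each $z\in\Sigma^{V'}$ defines a vector whose $u$-th block is the indicator of $z$ restricted to $\mathbf v_u$. The convex hull of these vectors contains $(q_u)_u$. Let $(\hat q_u)_u$ be the Euclidean projection of $(e_u)_u$ on this hull. Then
$$\sum_u|\hat q_u-q_u|^2\le\sum_u\xi_u\cdot(\hat q_u-q_u),$$
where sums run over active rows. Set $\psi_u=\Psi(\hat q_u)+\nabla\Psi(\hat q_u)\cdot(e_u-\hat q_u)$. Taylor's formula gives
$$\Big|\sum_u(\psi_u-\Psi(q_u))\Big|\le\Big|\sum_u\xi_u\cdot\nabla\Psi(\hat q_u)\Big|+C\sum_u\xi_u\cdot(\hat q_u-q_u). \tag{9}$$

The map $\nabla\Psi$ is the diagonal of a $(d-1)$-linear map. So each of $(\nabla\Psi(\hat q_u))_u$ and $(\hat q_u-q_u)_u$ lies in the convex hull of at most $|\Sigma|^{d|V'|}$ conditionally fixed vectors with bounded entries. By Hoeffding's inequality and a union bound, the conditional expectation of (9) is $O(\sqrt{N|V'|})$. Its expectation is therefore $O(N/\sqrt D)$.

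Let $\hat\mu$ be the average of $(aN)^{-1}\sum_u\psi_u$ over the auxiliary choices. It is within $O(D^{-1/2})$ in $L^1$ of the average $\bar\mu$ of $\Psi(q_{\mathbf v})$, taken over a uniform row and a uniform list $\mathbf v$ of $d$ distinct neighbours of that row. We have $\mathbb E\bar\mu=\mu$. Changing $y_v$ changes $\bar\mu$ by at most $2d\deg(v)/(ND)$. Since $\deg(v)\le N$ and $\sum_v\deg(v)=ND$, the squares of these bounds sum to at most $4d^2/D$. The bounded differences inequality completes the proof. ∎

**Corollary 10** *Let $|\Sigma|\ge2$. On a sequence of regular bipartite networks, the mean of every kernel of every fixed size has a uniformly consistent estimator if and only if the degrees tend to infinity.*

**Proof** Sufficiency is Theorem 9. Suppose that the degrees are below some $d\ge2$ along a subsequence. Let the column features be uniform on $\{1,\dots,d\}$. Let the row features be uniform on the vectors $x\in\{-1,1\}^d$ whose product is a prescribed sign, and put $S(x,y)=x_y$. Any $d-1$ coordinates of $x$ are independent uniform signs, so the law of the data does not depend on the prescribed sign. But the two means of $\prod_{j\le d}Y_{1j}$ differ by $2\,d!/d^d$. ∎

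## 6. Lower bounds: a moment matching method

We first construct regular networks with few cycles.

**Lemma 11** *For integers $D\ge2$ and $s\ge2D^2$, there is a $D$-regular bipartite graph with between $s$ and $2s$ rows, without four-cycles, such that*
$$\sum_{H\text{ even}}(2D)^{-|H|}\le2 .$$

**Proof** Take a prime $p\in[D,2D]$. Join $(a,b)$ to $(a',b')$, in two copies of $\{1,\dots,D\}\times\mathbb F_p$, when $b+b'=aa'$. This base graph is $D$-regular and has no four-cycle. It has $2Dp(2D^2-D)\le8D^4$ closed walks of length four. Its eigenvalues are at most $D$ in absolute value, so it has at most $8D^{2k}$ closed walks of length $2k$, for every $k\ge2$.

Replace every vertex by $m=\lceil s/(Dp)\rceil$ copies, and every edge by an independent uniform perfect matching between the copies of its ends. This random lift is $D$-regular, has the required size and has no four-cycle.

A cycle of the lift projects to a closed walk without backtracking. Suppose that this walk visits $v$ exactly $a_v\le m$ times and uses $e$ exactly $b_e$ times. Then $b_e\le a_v$ for $v\in e$, and $\sum_{e\ni v}b_e=2a_v$. The expected number of cycles above the walk is at most $\prod_v(m)_{a_v}/\prod_e(m)_{b_e}$, where $(m)_a$ is the falling factorial. Since $(m)_b\ge(m)_a^{b/a}$ for $b\le a$, we have $\prod_{e\ni v}(m)_{b_e}\ge(m)_{a_v}^2$. So the ratio is at most $1$.

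Hence some lift satisfies
$$\sum_{J\text{ cycle}}(2D)^{-|J|}\le\sum_{k\ge3}8\cdot4^{-k}=\tfrac16 .$$
Every even set is a union of edge-disjoint cycles, so the sum in the lemma is at most $e^{1/6}$. ∎

The next proof uses two priors with matching moments, as in (Lepski et al., 1999) and (Cai and Low, 2011). A Riesz product, in the manner of (Salem and Zygmund, 1947), keeps the means of the ratings bounded.

**Theorem 12** *Let $f=f_\square$. For all integers $s\ge D\ge2$, there is a $D$-regular bipartite network with between $s$ and $2s$ rows on which every estimator satisfies, in some model,*
$$\Pr\left[|\hat\mu-\mu|>c\Big(\frac1{\sqrt s}+\frac1{D\log^4D}\Big)\right]>\frac15 .$$

**Proof** By Section 2 we may use noisy models. It suffices to prove the bound for each of the two terms separately.

*The first term.* Let each row, with probability $p$, rate every film $+1$, and otherwise rate by fair coins. Then $\mu=p^2$. Even the types of all rows, of which there are at most $2s$, have laws within total variation $1/8$ for $p=1/2$ and $p=1/2+c/\sqrt s$. This gives the first term on any network of the stated size. If $s<2D^2$, the first term dominates and we are done. Otherwise we use the network of Lemma 11.

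*Two priors.* Let $r=\max\{4D,r_0\}$, with $r_0$ a large constant, and let $L=\lceil\log_2(8r)\rceil$. Markov's inequality for polynomials states that $\max|P'|\le2L^2\max|P|$ on $[0,1]$ when $\deg P\le L$. Applying it twice, and evaluating at $0$, shows that $\zeta^2$ is at uniform distance at least $1/(2L^4)$ from the span of $1,\zeta^3,\dots,\zeta^L$. By the Hahn–Banach theorem there are probability distributions $Q_0,Q_1$ on $[0,1]$ with equal moments of orders $3,\dots,L$ and with second moments at least $L^{-4}$ apart.

Under prior $0$ or prior $1$, draw $\zeta_1,\dots,\zeta_r$ independently from $Q_0$ or $Q_1$ respectively, and put $\lambda_j=\sqrt{\zeta_j/r}$. Let the features be uniform on $\{-1,1\}^r$. Let the ratings be conditionally independent with means
$$W(x,y)=\tfrac14\operatorname{Im}\prod_{j=1}^r(1+\mathrm i\lambda_jx_jy_j).$$
The product has modulus at most $e^{1/2}<2$, and so does every partial product.

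*The means are separated.* Expanding $W$ in characters gives
$$256\,\mu=\sum_{J\subseteq\{1,\dots,r\},\ |J|\text{ odd}}\ \prod_{j\in J}\lambda_j^4=r^{-2}\sum_j\zeta_j^2+O(r^{-3}).$$
Put $g=1/(256\,rL^4)$. The two prior expectations of $r^{-2}\sum_j\zeta_j^2/256$, which we call the centres, are at least $g$ apart. The standard deviations are at most $r^{-3/2}$. If $r_0$ is large, then under each prior $\mu$ is within $g/4$ of its centre with probability at least $7/8$.

*The laws of the data are close.* Change the law of one $\zeta_j$ at a time. Condition on the other $\zeta$'s and on all other coordinates of the features. The mean of the rating on $e=uv$ is then $a_e+b_e\lambda_jx_{uj}y_{vj}$, with fixed $|a_e|,|b_e|\le1/2$.

Take as reference law that of independent ratings with means $a_e$. Under it, the variables $\chi_e=b_eY_e/(1+a_eY_e)$ are independent and centred, and $\mathbb E\chi_e^2=b_e^2/(1-a_e^2)\le1$. The likelihood ratio is $\prod_e(1+\lambda_jx_{uj}y_{vj}\chi_e)$. Its average over the $j$-th coordinates of the features is
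$$\sum_{H\text{ even}}\lambda_j^{|H|}\prod_{e\in H}\chi_e .$$
The size of a nonempty even set is an even number, and it is at least six. So when we average over $\zeta_j\sim Q_0$ and over $\zeta_j\sim Q_1$ and subtract, all terms with $|H|\le2L$ cancel. By orthogonality, the difference has squared $L^2$ norm at most
$$\sum_{H\text{ even},\ |H|>2L}r^{-|H|}\le4^{-L}\sum_{H\text{ even}}(2D)^{-|H|}\le2\cdot4^{-L}.$$
Each change thus costs at most $2^{-L}$ in total variation. The laws of the data under the two priors are within $r2^{-L}\le1/8$.

*Conclusion.* Suppose that $\Pr[|\hat\mu-\mu|>g/5]\le1/5$ in every model. Choosing the centre nearest to $\hat\mu$ would identify the prior, with two error probabilities that sum to at most $2(1/5+1/8)<7/8$. This contradicts the bound on total variation. Finally, $g\ge c/(D\log^4D)$. ∎

## 7. Conclusion

For finite rating scales, a bipartite network of large degree carries information about every pattern of fixed size, including those that it does not contain. Theorems 7 and 12 show that the worst-case error on $D$-regular networks is $n^{-1/2}+D^{-1}$, up to powers of $\log n$. Above degree $\sqrt n\log^5n$, every regular network reproduces the complete U-statistics to first order.

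The lower bound is a worst-case statement, and a particular network with many copies of the pattern can do better. We do not know whether the logarithms in Theorem 7 can be removed, or whether its rate can be attained in polynomial time. An extension to $k$-partite hypergraphs would need an analogue of Lemma 2 that does not rely on the singular value decomposition.
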